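# The fast closure and smoothness of discrete independence models: Nested statements and chain graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baioletti, Busanello and Vantaggi compute the maximal triples of a graphoid closure, called the fast closure, by rules that combine two statements only when the conditioning set of each lies among the variables of the other. We ask what this condition means for strictly positive distributions of finite-valued variables. Two statements define a smooth model if and only if they satisfy the condition or constrain no common interaction. Our main result concerns any number of statements whose sets of variables are nested or, more generally, ancestral in an acyclic directed graph whose independences belong to their closure. For such a family three properties are equivalent: the model is smooth; the fast closure is connected under the same condition, interaction by interaction; the closure is the independence model of a Lauritzen–Wermuth–Frydenberg chain graph. In this class smoothness does not depend on the numbers of states and, given the directed graph, it can be decided in polynomial time.

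*Keywords:* Conditional independence models; Graphoid properties; Fast closure; Smoothness; Chain graphs

## 1. Introduction

A set $J$ of conditional independence statements has a closure $\bar J$ under the graphoid rules. It also defines a statistical model $\mathscr P(J)$, formed by the strictly positive distributions that satisfy it.

Building on the work of Studený [15,16], Baioletti, Busanello and Vantaggi [1] represent $\bar J$ by its maximal triples, the *fast closure* $J_*$. One of their motivations is model selection by statistical tests. The usual asymptotic theory of such tests requires $\mathscr P(J)$ to be a manifold, and it can fail at singular points [5].

All the generalized rules of [1] have one side condition in common. Two triples $(A_i,B_i,C_i)$, with supports $X_i=A_i\cup B_i\cup C_i$, can be combined only if

$$C_1\subseteq X_2\quad\text{and}\quad C_2\subseteq X_1. \tag{1}$$

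In [1] this condition comes from matching the premises of contraction and intersection. We ask whether it has a meaning for the distributions, and in particular whether smoothness can be read from the way the triples of $J_*$ are related by (1).

For two triples we show that the model is smooth exactly when (1) holds or no log-linear interaction is constrained by both. For larger sets, we call $J_*$ *linked* if the triples that constrain any given interaction form a connected graph under (1). This always implies smoothness near the distributions of complete independence.

The main result, Theorem 15, concerns sets with nested supports and, more generally, Bayesian networks enlarged by statements with ancestral supports. For these sets,

$$\mathscr P(J)\text{ is smooth}\iff J_*\text{ is linked}\iff \bar J\text{ is the model of a chain graph}.$$

Chain graphs are always understood in the Lauritzen–Wermuth–Frydenberg sense. It is classical that their models are smooth and are generated by statements with nested supports [9,10]. We prove that these two properties characterize them.

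Sufficient conditions for smoothness have been given by Rudas, Bergsma and Németh [13], Forcina [8] and Evans [6]. Singular examples appear in Bergsma and Rudas [2] and Drton [4]. Colombi and Forcina [3] observe that the singular models known to them constrain some interaction in two margins, but such a repetition also occurs in smooth models. We know of no published necessary and sufficient condition for the classes treated here. Sadeghi [14] characterizes graphical independence models through composition, singleton transitivity and ordered stability. None of these properties is assumed below.

Section 2 fixes the notation and states the results we use. Section 3 treats pairs of triples and linked sets. Section 4 proves the characterization and gives an algorithm. Section 5 shows by examples why its hypotheses are needed.

## 2. Graphoids and their distributions

Let $S=\{1,\dots,n\}$. A *triple* $\theta=(A,B,C)$ consists of disjoint subsets of $S$, with $A$ and $B$ nonempty. Its *support* is $X=A\cup B\cup C$, and the supports of $\theta'$ and $\theta_i$ are written $X'$ and $X_i$. Braces around singletons are often omitted. A *graphoid* is a set of triples closed under the following rules:

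- G1: $(A,B,C)\vdash(B,A,C)$;
- G2: $(A,B\cup D,C)\vdash(A,B,C)$;
- G3: $(A,B\cup D,C)\vdash(A,B,C\cup D)$;
- G4: $(A,B,C\cup D),\,(A,C,D)\vdash(A,B\cup C,D)$;
- G5: $(A,B,C\cup D),\,(A,C,B\cup D)\vdash(A,B\cup C,D)$.

The closure $\bar J$ is the least graphoid containing $J$. As in [1], $\theta'$ is *g-included* in $\theta$, written $\theta'\sqsubseteq\theta$, if it follows from $\theta$ by G1–G3. Up to exchanging $A$ and $B$, this means that $A'\subseteq A$, $B'\subseteq B$ and $C\subseteq C'\subseteq X$ [1, Proposition 1]. The fast closure $J_*$ is the set of maximal triples of $\bar J$, each identified with its transpose.

For distinct $a,b\in M\subseteq S$, put $[a,b;M]=(a,b,M\setminus\{a,b\})$. Repeated use of G1, G3 and G5 shows that, in any graphoid $\mathscr I$,

$$(A,B,C)\in\mathscr I\iff [a,b;X]\in\mathscr I\ \text{ for all }a\in A,\ b\in B. \tag{2}$$

We say that $\theta$ *splits* a set $E$, or that $E$ is an *effect* of $\theta$, if $E\subseteq X$ and $E$ meets both $A$ and $B$. Let $\mathscr E(\theta)$ be the set of these effects, and let $\mathscr E(J)=\bigcup_{\theta\in J}\mathscr E(\theta)$.

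Variable $v$ takes values $x_v\in\{0,\dots,r_v-1\}$, where the numbers $r_v\ge2$ are arbitrary but fixed. Strictly positive distributions obey G1–G5, so $\mathscr P(J)=\mathscr P(\bar J)=\mathscr P(J_*)$. This set contains every *product distribution*, that is, every strictly positive $q=\prod_v q_v$.

We call $\mathscr P(J)$ *smooth at* $p$ if near $p$ it is an embedded $C^1$ submanifold of the probability simplex. It is *smooth* if this holds at all its points. Codimensions refer to the simplex, and we put

$$d(J)=\sum_{E\in\mathscr E(J)}\ \prod_{v\in E}(r_v-1).$$

To define interactions, choose for each variable a probability vector $\mu_v$, possibly with zero entries. Let $V_F$ be spanned by the products $\prod_{v\in F}\phi_v(x_v)$ in which each $\phi_v$ has mean zero under $\mu_v$. Then $\dim V_F=\prod_{v\in F}(r_v-1)$, and the functions of $x_M$ form the direct sum of the $V_F$ with $F\subseteq M$. Let $\Pi_F$ be the corresponding projections.

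A strictly positive $p$ satisfies $\theta$ exactly when the logarithm of its marginal $p_X$ is a function of $x_{A\cup C}$ plus a function of $x_{B\cup C}$. Hence

$$p\in\mathscr P(\{\theta\})\iff \Pi_E\log p_X=0\ \text{ for all }E\in\mathscr E(\theta). \tag{3}$$

We use three known results.

**(R)** [2,13] Let $M_1,\dots,M_m=S$ be sets, none contained in an earlier one, and let $M(E)$ be the first that contains $E$. The interactions $\Pi_E\log p_{M(E)}$, for $E\ne\emptyset$, are smooth global coordinates on the open simplex. Suppose that $C\subseteq M(E)\subseteq X$ whenever $\theta\in J$ splits $E$. Then $\mathscr P(J)$ is defined by the vanishing of the coordinates with $E\in\mathscr E(J)$, and so it is smooth.

**(D)** [10,11] List the vertices of an acyclic directed graph (DAG) $G$ in any order in which parents precede children. Its d-separation model $\mathscr I(G)$ is the closure of the triples $(v,\mathrm{pr}(v)\setminus\mathrm{pa}(v),\mathrm{pa}(v))$. Here $\mathrm{pr}(v)$ and $\mathrm{pa}(v)$ are the predecessors and the parents of $v$, and triples with empty second component are omitted. A distribution satisfies $\mathscr I(G)$ exactly when it factorizes as $\prod_v p(x_v\mid x_{\mathrm{pa}(v)})$.

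**(C)** [9,10,17] A chain graph $H$ has its vertices divided into blocks $T_1,\dots,T_m$, with undirected edges inside blocks and arrows from earlier to later blocks. Put $S_t=T_1\cup\dots\cup T_t$, and let $t(a,b)$ be the least $t$ with $a,b\in S_t$. The separation model $\mathscr I(H)$ is the closure of the triples $[a,b;S_{t(a,b)}]$ with $a,b$ nonadjacent in $H$.

## 3. Compatibility and smoothness

### 3.1. Linked sets

**Definition 1.** Two triples are *compatible* if they satisfy (1).

This is condition (b) of Propositions 8 and 9 in [1].

**Definition 2.** For $E\in\mathscr E(J)$, consider the graph whose vertices are the triples of $J$ that split $E$, two of them being adjacent when they are compatible. The set $J$ is *linked* if all these graphs are connected.

**Proposition 3.** *For every $J$ we have $\mathscr E(J)=\mathscr E(\bar J)=\mathscr E(J_*)$. If $J$ is linked, then $J_*$ is linked.*

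**Proof.** If $\theta'\sqsubseteq\theta$, then $\mathscr E(\theta')\subseteq\mathscr E(\theta)$ and $C\subseteq C'\subseteq X'\subseteq X$. Thus $\theta$ is compatible with $\theta'$ and with every triple compatible with $\theta'$.

Let $\tau$ be the conclusion of one application of a rule. In G1–G3 it is g-included in the premise, while in G4 and G5 it g-includes both premises. So it is compatible with its premises. Moreover, each effect of $\tau$ is an effect of a premise. For G4 and G5, take the first premise if the effect meets $B$, and the second otherwise.

Adding $\tau$ therefore creates no new effect and keeps a linked set linked. This proves the assertions for $\bar J$. To pass to $J_*$, replace each triple on a path by a maximal triple that g-includes it. □

Passing to the fast closure can create connections, as the next example shows.

**Example 1.** The set $J=\{(1,2,\emptyset),(1,2,3),(1,3,2)\}$ is not linked. Only its first two triples split $\{1,2\}$, and they are incompatible. Its fast closure is the single triple $(1,\{2,3\},\emptyset)$, which is linked.

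### 3.2. Pairs of triples

In the rest of this section we fix a product distribution $q$ and take $\mu_v=q_v$. Write $p=q(1+h)$ and use $h\in\bigoplus_{F\neq\emptyset}V_F$ as a coordinate. Then $p_M=q_M(1+h_M)$, where $h_M=\sum_{F\subseteq M}\Pi_Fh$. For $E\subseteq M$ with $|E|\ge2$,

$$\lambda_E^M(h):=\Pi_E\log p_M=\Pi_Eh-\tfrac12\Pi_E(h_M^2)+O(|h|^3). \tag{4}$$

The linear term does not depend on $M$, as Bergsma and Rudas [2] observed at the uniform distribution. The following way of finding tangent directions is similar to the one used by Evans [7].

**Lemma 4.** *If $\mathscr P(J)$ is smooth at $q$, its tangent space contains $V_F$ for every nonempty $F\notin\mathscr E(J)$. In particular its codimension at $q$ is at most $d(J)$.*

**Proof.** Let $h\in V_F$ and $\theta\in J$. If $F\not\subseteq X$, the marginal of $q(1+th)$ on $X$ is $q_X$. Otherwise it is $q_X(1+th)$, and $F$ is contained in $A\cup C$ or in $B\cup C$. In both cases $\theta$ holds. Hence $q(1+th)\in\mathscr P(J)$ for small $|t|$. □

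**Theorem 5.** *If $\theta_1,\theta_2$ are compatible or have no common effect, then $\mathscr P(\{\theta_1,\theta_2\})$ is smooth. Otherwise it is smooth at no product distribution.*

**Proof.** The first assertion is an application of (R), in which we drop from a sequence any set contained in an earlier one. For compatible triples use $X_1\cap X_2,X_1,X_2,S$. If there is no common effect, one triple, say $\theta_2$, does not split $X_1\cap X_2$. Then none of its effects is contained in $X_1$, and we use $X_1,X_2,S$.

Now let $E$ be a common effect and suppose, without loss of generality, that $c\in C_1\setminus X_2$. Then $c\notin E$. Put

$$F=(E\cap A_1)\cup\{c\},\qquad F'=(E\setminus A_1)\cup\{c\}.$$

The triple $\theta_1$ splits neither set, since $F$ misses $B_1$ and $F'$ misses $A_1$. The triple $\theta_2$ splits neither, since both contain $c$.

Choose functions $\phi_v$ with mean $0$ and variance $1$ under $q_v$, and write $\phi_F=\prod_{v\in F}\phi_v$. Let $w=\phi_F+\phi_{F'}$. If the model were smooth at $q$, Lemma 4 would give a curve $h(t)=tw+o(t)$ in it. Along this curve $h_{X_1}=tw+o(t)$ and $h_{X_2}=o(t)$. By (3) and (4),

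$$0=\lambda_E^{X_2}-\lambda_E^{X_1}=\tfrac12t^2\,\Pi_E(w^2)+o(t^2).$$

Neither $F$ nor $F'$ contains $E$, so $\Pi_E(\phi_F^2)=\Pi_E(\phi_{F'}^2)=0$. Hence $\Pi_E(w^2)=2\Pi_E(\phi_c^2\phi_E)=2\phi_E\neq0$, a contradiction. □

### 3.3. Arbitrary sets of triples

Evans [6] relates the interactions of one effect in two margins by a term that vanishes under a conditional independence. The next proof uses a local estimate of the same kind along the paths of a linked set.

**Theorem 6.** *If $J_*$ is linked, then $\mathscr P(J)$ is smooth, of codimension $d(J)$, at every product distribution.*

**Proof.** For $\theta\in J_*$ let $\Lambda_\theta=(\lambda_E^X)_{E\in\mathscr E(\theta)}$, and put $\delta(h)=\max_{\theta\in J_*}|\Lambda_\theta(h)|$. The model is the zero set of $\delta$.

Let $\theta$ split $E$, and let $C\cup E\subseteq M\subseteq X$. The triple $\theta$ implies $(A\cap M,B\cap M,C)$, which has support $M$ and splits $E$. So $g=\lambda_E^M-\lambda_E^X$ vanishes wherever $\Lambda_\theta$ does.

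By (4), $\Lambda_\theta$ is a submersion at $0$ and the differential of $g$ is $O(|h|)$. Complete $\Lambda_\theta$ to a system of local coordinates. The mean value theorem then gives $g=O(|h|\,|\Lambda_\theta(h)|)$.

If $\theta_1,\theta_2\in J_*$ are compatible and split $E$, this applies to both with $M=X_1\cap X_2$. Therefore

$$\lambda_E^{X_1}-\lambda_E^{X_2}=O(|h|\,\delta(h)). \tag{5}$$

Since $J_*$ is linked, summing along a path extends (5) to any two of its triples that split $E$.

For each $E\in\mathscr E(J)$ choose one triple of $J_*$ that splits $E$, and impose the equation $\lambda^X_E=0$ for that triple only. By (4), these equations define near $0$ a manifold $N$ of codimension $d(J)$, which contains the model. On $N$, (5) gives $\delta(h)=O(|h|\,\delta(h))$. Thus $\delta=0$ on $N$ near $0$, and the model coincides there with $N$. □

**Corollary 7.** *All subsets of $J$ define models that are smooth at $q$ if and only if any two triples of $J$ with a common effect are compatible.*

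**Proof.** Necessity follows from Theorem 5. Under the stated condition every subset of $J$ is linked, so Proposition 3 and Theorem 6 give sufficiency. □

## 4. Recursive sets

A set of vertices of a DAG is *ancestral* if it contains the parents of its elements.

**Definition 8.** A set $J$ is *recursive* with respect to a DAG $G$ on $S$ if $\mathscr I(G)\subseteq\bar J$ and the support of every triple of $J$ is ancestral in $G$.

One obtains a recursive set by taking the triples in (D) and adding any statements with ancestral supports. Every set with *nested supports*, meaning that they are totally ordered by inclusion, is also recursive. Indeed, number the variables so that each support is an initial segment, and take the complete DAG. Any number of triples may share a support.

Throughout this section $J$ is recursive with respect to $G$, and the arrows of $G$ go from smaller to larger numbers. Let $L(G)$ be the list given by (D) for this numbering. The supports of its triples have the form $[v]=\{1,\dots,v\}$. For $E\ne\emptyset$, the set of *common children* of $E$ is

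$$\mathrm{ch}(E)=\{l\in S:E\subseteq\mathrm{pa}(l)\}.$$

### 4.1. Reduction of the graph

We first show how the support of a statement can be changed.

**Lemma 9.** *Let $\mathscr I$ be a graphoid containing $\mathscr I(G)$. Let $M,M'$ be ancestral sets that contain $a,b$ and the same common children of $\{a,b\}$. Then $[a,b;M]\in\mathscr I$ if and only if $[a,b;M']\in\mathscr I$.*

**Proof.** From either set we can reach $M\cap M'$ by removing the other vertices in decreasing order, and all the intermediate sets are ancestral. So assume that $M'=M\setminus\{l\}$, where $l$ has no child in $M$ and is not a common child of $\{a,b\}$. Say $a\notin\mathrm{pa}(l)$.

Apply (D) to an order that begins with $M'$ followed by $l$. By (2), $[a,l;M]\in\mathscr I$. Together with $[a,b;M]$ by G5, or with $[a,b;M']$ by G4, this triple gives $(a,\{b,l\},M\setminus\{a,b,l\})$. The latter g-includes both $[a,b;M]$ and $[a,b;M']$. □

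**Lemma 10.** *Suppose that $u\to v$ is an arrow of $G$, that $\theta\in J$ splits $\{u,v\}$, and that $\mathrm{ch}(\{u,v\})\cap X=\emptyset$. Then $J$ is recursive with respect to the DAG obtained by deleting this arrow.*

**Proof.** By (2), $[u,v;X]\in\bar J$. The set $[v]$ contains no common child of $\{u,v\}$, so Lemma 9 gives $[u,v;[v]]\in\bar J$. We already have $[w,v;[v]]\in\bar J$ for all $w<v$ outside $\mathrm{pa}(v)$. By (2), $\bar J$ contains the list (D) of the new graph. Finally, ancestral sets remain ancestral when an arrow is deleted. □

We apply Lemma 10 as long as possible and then add $L(G)$ to $J$. This changes none of $\bar J$, $J_*$, $\mathscr P(J)$ and $\mathscr E(J)$. No triple of $L(G)$ splits the two ends of an arrow. Thus in Sections 4.2 and 4.3 we may assume that $(J,G)$ is *reduced*, in the following sense:

- $L(G)\subseteq J$;
- if $\theta\in J$ splits the two ends of an arrow, then $X$ contains a common child of these ends.

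Call a nonempty set $E$ *headed* if all its elements other than $\max E$ are parents of $\max E$. We shall repeatedly use the following observation.

**Remark 1.** A nonempty set $E$ that is not headed is split by the triple of $L(G)$ with support $[\max E]$. This support contains no common child of $E$.

### 4.2. A condition on common children

We show that smoothness is governed by the condition

$$\mathrm{ch}(E)\cap X=\mathrm{ch}(E)\cap X'\quad\text{whenever }\theta,\theta'\in J\text{ both split }E. \tag{6}$$

The main point is to exclude cancellations between the contributions of different children. For this we use a distribution in which the nonzero states are rare, on widely separated scales.

**Proposition 11.** *Let $(J,G)$ be reduced. If (6) holds, then $\mathscr P(J)$ is a manifold of codimension $d(J)$, diffeomorphic to a Euclidean space. Conversely, if $\mathscr P(J)$ contains a nonempty submanifold of codimension at most $d(J)$, then (6) holds.*

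**Proof.** Take each $\mu_v$ concentrated at $0$. Then $V_E$ consists of the functions of $x_E$ that vanish whenever one of their arguments is $0$.

*Parameters for the DAG.* Given $\beta_E\in V_E$ for all headed $E$, put

$$s_v=\sum_{E\text{ headed},\ \max E=v}\beta_E,\qquad Z_v=\sum_{x_v}e^{s_v},\qquad p=\prod_v\frac{e^{s_v}}{Z_v}.$$

This parametrizes the strictly positive distributions that factorize according to $G$. It is an analytic embedding, because the formula $\beta_E=\Pi_E\log p(x_v\mid x_{\mathrm{pa}(v)})$, with $v=\max E$, gives a left inverse that is analytic on the whole open simplex.

Set $\beta_E=0$ when $E$ is not headed. For ancestral $X$, the marginal $p_X$ is the product of the factors with $v\in X$. Also, $Z_l$ is a function of $x_{\mathrm{pa}(l)}$. By (3), $\mathscr P(J)$ is therefore defined by the equations

$$\beta_E=\sum_{l\in\mathrm{ch}(E)\cap X}\Pi_E\log Z_l\qquad(\theta\in J,\ E\in\mathscr E(\theta)). \tag{7}$$

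*A manifold containing the model.* For each headed $E\in\mathscr E(J)$, select one of its equations (7). The right side involves only parameters $\beta_F$ with $\max F>\max E$. Hence the selected equations can be solved in decreasing order of $\max E$. They express these $\beta_E$ as analytic functions of the other parameters, which we call free.

By Remark 1, the free parameters are indexed by all the nonempty $F\notin\mathscr E(J)$. The selected equations thus define an analytic manifold $N\supseteq\mathscr P(J)$ of codimension $d(J)$, parametrized by a Euclidean space.

If (6) holds, all the equations for a given $E$ coincide. When $E$ is not headed they read $0=0$, by Remark 1. So $\mathscr P(J)=N$, which proves the first assertion.

Under the hypothesis of the converse, $\mathscr P(J)$ contains a nonempty open subset of $N$. The equations (7) are analytic and $N$ is connected, so they hold everywhere on $N$. It remains to find a point of $N$ at which they force (6).

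*A point without cancellations.* Let $y_F\in V_F$ be the indicator of the event that $x_v\neq0$ for all $v\in F$. For every free $F$ with $|F|\ge2$, take $\beta_F=y_F$. Singletons are always free, and we take

$$\beta_{\{l\}}=y_{\{l\}}\log\frac{\varepsilon_l}{r_l-1}.$$

We choose the positive numbers $\varepsilon_n,\dots,\varepsilon_1$ in this order. The requirement at stage $l$ is that, for each nonempty $E\subseteq\mathrm{pa}(l)$,

$$\Pi_E\log Z_l=z_{l,E}\,y_E,$$

where $z_{l,E}$ is positive and less than half of every number $z_{l',E'}$ with $l'>l$.

Suppose that the stages above $l$ are complete. For each nonempty $F\subseteq\mathrm{pa}(l)$ we have $\beta_{F\cup\{l\}}=b_F\,y_{F\cup\{l\}}$, where $b_F$ is either $1$ or a sum of numbers $z$ already fixed. Hence $b_F\geq0$. If $F$ is a singleton, this sum is nonempty because $(J,G)$ is reduced, so $b_F>0$. Now

$$Z_l=1+\varepsilon_l\prod_{\emptyset\ne F\subseteq\mathrm{pa}(l)}\bigl(1+(e^{b_F}-1)\,y_F\bigr).$$

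Since $y_Fy_{F'}=y_{F\cup F'}$, the product expands as $\sum_{E\subseteq\mathrm{pa}(l)}c_Ey_E$, with

$$c_E\ge\prod_{u\in E}\bigl(e^{b_{\{u\}}}-1\bigr)>0.$$

The function $\log Z_l$ depends only on the indicators $y_{\{u\}}$ with $u\in\mathrm{pa}(l)$. It is therefore a linear combination of the $y_E$, and its coefficients are $z_{l,E}=\varepsilon_lc_E+O(\varepsilon_l^2)$. Any sufficiently small $\varepsilon_l$ meets the requirement.

If $\theta,\theta'\in J$ split $E$, then at the point just constructed (7) gives

$$\sum_{l\in\mathrm{ch}(E)\cap X}z_{l,E}=\sum_{l\in\mathrm{ch}(E)\cap X'}z_{l,E}.$$

For fixed $E$, each $z_{l,E}$ exceeds the sum of those with smaller $l$. Different subsets therefore have different sums, and (6) follows. □

### 4.3. Construction of the chain graph

In this subsection $(J,G)$ is reduced and satisfies (6). Let $\{a,b\}\in\mathscr E(J)$. By (6), a common child of this pair lies in the supports of all the triples of $J$ that split the pair, or of none. We call it *inner* for $\{a,b\}$ in the first case and *outer* in the second.

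**Lemma 12.** *Let $l$ be inner for $\{a,b\}$, with $a<b$. Then $a\in\mathrm{pa}(b)$, and every parent $w\ne b$ of $l$ is either a parent of $b$ or inner for $\{a,b\}$.*

**Proof.** Let $\theta\in J$ split $\{a,b\}$, and let $w\in\mathrm{pa}(l)$. The ancestral set $X$ contains $l$, hence $w$. So $\theta$ splits $E=\{a,b,w\}$, and $l\in\mathrm{ch}(E)\cap X$. By (6) and Remark 1, $E$ is headed.

If $w<b$, and in particular if $w=a$, it follows that $w\in\mathrm{pa}(b)$. If $w>b$, then $w$ is a common child of $\{a,b\}$ lying in $X$. □

Let $G^+$ be the directed graph obtained from $G$ by adding an arrow $l\to b$ whenever $l$ is inner for a pair $\{a,b\}$ with $a<b$. Its strongly connected components will be the blocks of the chain graph. The next lemma controls how far they extend.

**Lemma 13.** *If $l$ is outer for $\{c,d\}$, then $G^+$ has no directed path from $l$ to $c$ or to $d$.*

**Proof.** Let $\theta'\in J$ split $\{c,d\}$. Let $U$ consist of the vertices outer for $\{c,d\}$ and their descendants in $G$. Since $X'$ is ancestral, $U\cap X'=\emptyset$, so $c,d\notin U$. No arrow of $G$ leaves $U$, and it suffices to prove the same for the added arrows.

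Suppose that some element of $U$ is inner for $\{a,b\}$, with $a<b$, and let $m$ be the least such element. We must show that $b\in U$.

If $m$ has a parent $w\in U$, then $w$ is not inner for $\{a,b\}$, by minimality. By Lemma 12, either $w=b$ or $w\in\mathrm{pa}(b)$. In both cases $b\in U$.

Otherwise $m$ is itself outer for $\{c,d\}$. Let $\theta\in J$ split $\{a,b\}$, and put $E=\{a,b,c,d\}$. Then $E\subseteq\mathrm{pa}(m)\subseteq X$ and $m\in X\setminus X'$. If $b$ belonged to $X'$, so would its parent $a$. Both $\theta$ and $\theta'$ would then split $E$, contradicting (6). Hence $b\notin X'$.

Since $c,d$ lie in the ancestral set $X'$, neither is $b$ or a child of $b$. They are parents of $m$, so Lemma 12 shows that they are parents of $b$. Thus $b$ is a common child of $\{c,d\}$ outside $X'$, and again $b\in U$. □

Let $T_1,T_2,\dots$ be the strongly connected components of $G^+$, ordered so that arrows between components point forwards. Define a chain graph $H$ with these blocks by making $a$ and $b$ adjacent exactly when $\{a,b\}\notin\mathscr E(J)$. We use the notation $S_t$ and $t(a,b)$ of (C). Each $S_t$ is ancestral in $G$.

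**Proposition 14.** *If $(J,G)$ is reduced and satisfies (6), then $\bar J=\mathscr I(H)$.*

**Proof.** Let $\{a,b\}\in\mathscr E(J)$, with $a<b$, and let $t=t(a,b)$. We first show that the common children of $\{a,b\}$ in $S_t$ are exactly the inner ones.

An inner child lies in the block of $b$, by the definition of $G^+$. Conversely, a common child in $S_t$ lies in $T_t$, because one of its parents $a,b$ does. There is then a path in $G^+$ from it to that parent, so it is not outer, by Lemma 13.

Lemma 9 now shows that, in every graphoid $\mathscr I\supseteq\mathscr I(G)$ and for every $\theta\in J$ splitting $\{a,b\}$,

$$[a,b;X]\in\mathscr I\iff[a,b;S_{t(a,b)}]\in\mathscr I. \tag{8}$$

Taking $\mathscr I=\bar J$ and using (2) and (C), we obtain $\mathscr I(H)\subseteq\bar J$. For the opposite inclusion it suffices to prove that $\mathscr I(G)\subseteq\mathscr I(H)$. Indeed, (8) with $\mathscr I=\mathscr I(H)$, together with (2), then gives $J\subseteq\mathscr I(H)$.

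List $S$ block by block, in increasing order inside each block. In this list the parents in $G$ precede their children. Fix $t$, and for $v\in T_t$ let $P_v$ be the initial segment ending at $v$. We claim that

$$[a,b;P_v]\in\mathscr I(H)$$

for every pair $\{a,b\}\subseteq P_v$ that meets $T_t$ and is nonadjacent in $G$. Such pairs belong to $\mathscr E(J)$, by Remark 1.

We argue by downward induction on $v$. For the last vertex of $T_t$ we have $P_v=S_t$, and the claim follows from (C).

Assume the claim for $P_v$, and take such a pair in $P_v\setminus\{v\}$. If $v$ were a common child of the pair, it would be inner, since $v\in S_t$ and $t=t(a,b)$. Lemma 12 would then make $a$ and $b$ adjacent in $G$. So one of the two, say $a$, is nonadjacent to $v$ in $G$. By induction, both $[a,b;P_v]$ and $[a,v;P_v]$ lie in $\mathscr I(H)$. Rules G5 and G2 give $[a,b;P_v\setminus\{v\}]\in\mathscr I(H)$, which proves the claim.

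Apply the claim to the pairs containing $v$. By (2), $\mathscr I(H)$ contains the triples (D) of $G$ for this list. Hence it contains $\mathscr I(G)$. □

### 4.4. Characterization and algorithm

We can now collect the preceding results.

**Theorem 15.** *Let $J$ be recursive, for instance with nested supports, and fix any numbers of states $r_v\geq2$. The following are equivalent:*

1. *$\mathscr P(J)$ is smooth;*
2. *$\mathscr P(J)$ is smooth at some product distribution;*
3. *$\mathscr P(J)$ contains a nonempty submanifold of codimension at most $d(J)$;*
4. *the fast closure $J_*$ is linked;*
5. *$\bar J=\mathscr I(H)$ for some chain graph $H$.*

*In particular, smoothness of $\mathscr P(J)$ does not depend on the numbers of states.*

**Proof.** We may assume that $(J,G)$ is reduced. Condition 1 implies 2, and 2 implies 3 by Lemma 4. By Proposition 11, condition 3 implies (6), and (6) implies 1. By Proposition 14, (6) also implies 5. Condition 4 implies 2 by Theorem 6.

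It remains to show that 5 implies 4. If a generator of $\mathscr I(H)$ listed in (C) splits $E$, its support is the least $S_t$ containing $E$. Generators with a common effect thus have the same support and are compatible. They form a linked set whose fast closure is $J_*$, and Proposition 3 applies. □

So, when a recursive set has no chain graph, its model is singular at every product distribution. Its dimension is also strictly smaller than the count of unconstrained interactions suggests.

**Corollary 16.**

*(a) A graphoid is the model of a chain graph if and only if it is generated by triples with nested supports and its fast closure is linked.*

*(b) If $J$ is recursive and $\mathscr P(J)$ is smooth, some $p\in\mathscr P(J)$ satisfies exactly the triples of $\bar J$. Thus the graphoid rules derive every statement that holds throughout $\mathscr P(J)$.*

**Proof.** Part (a) follows from Theorem 15, since the generators in (C) have nested supports. For (b), Peña [12] proved that every chain graph has a strictly positive faithful distribution for any prescribed numbers of states $r_v\ge2$. □

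The fast closure can be exponentially large: for complete independence it has $2^{n-1}-1$ triples. The proof of Theorem 15 gives a way to decide whether it is linked without listing it.

**Algorithm 1.** Smoothness of a recursive set

```
function CG(J, G)
    while some θ in J splits the ends of an arrow u → v of G
          and ch({u,v}) ∩ X is empty
        delete u → v from G
    J ← J ∪ L(G)
    for all θ, θ' in J and all l in X \ X'
        if θ and θ' both split pa(l) ∩ X' then return "not smooth"
    build G+ and the chain graph H of Section 4.3
    return H
end function
```

**Proposition 17.** *If $J$ is recursive with respect to $G$, Algorithm 1 runs in time polynomial in $n$ and $|J|$. It returns a chain graph with $\mathscr I(H)=\bar J$ when $\mathscr P(J)$ is smooth, and "not smooth" otherwise.*

**Proof.** The first two steps produce a reduced pair after at most $\binom n2$ deletions. Condition (6) fails exactly when there are $\theta,\theta'\in J$, a vertex $l\in X\setminus X'$ and a common effect $E\subseteq\mathrm{pa}(l)$. In that case

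$$E\subseteq\mathrm{pa}(l)\cap X'\subseteq X\cap X',$$

so $\mathrm{pa}(l)\cap X'$ is also a common effect. The second loop therefore decides (6), using at most $n(|J|+n)^2$ tests. Building $H$ only requires pairs of vertices, their common children and the strongly connected components of $G^+$. Correctness follows from Lemma 4 and Propositions 11 and 14. □

**Example 2.** Let $J=\{(1,2,\emptyset),(1,4,\{2,3\}),(2,3,\{1,4\})\}$, and start from the complete DAG. The arrows $1\to2$ and $1\to4$ are deleted, and (6) holds. Vertex $4$ is inner for $\{2,3\}$, so $G^+$ contains $4\to3$. The algorithm returns the chain graph $1\to3-4\leftarrow2$.

## 5. The role of the hypotheses

Without recursiveness, a smooth model with a linked fast closure need not come from a chain graph.

**Example 3.** The triples $(1,2,\emptyset)$ and $(1,3,\emptyset)$ are compatible, so their model is smooth and their fast closure is linked. Their closure adds only their transposes. In a chain graph, however, the two statements together imply $(1,\{2,3\},\emptyset)$.

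Without recursiveness, the converse of Theorem 6 also fails.

**Example 4.** Let $J=\{(1,3,2),(2,4,3),(1,4,2),(1,4,3)\}$. The supports are distinct and of equal size, so G4 and G5 never apply and $J_*=J$. Only the last two triples split $\{1,4\}$, and they are incompatible. Hence $J_*$ is not linked.

On the other hand, the first three statements give

$$p(x_4\mid x_1)=\sum_{x_2,x_3}p(x_2\mid x_1)\,p(x_3\mid x_2)\,p(x_4\mid x_3)=\sum_{x_3}p(x_3\mid x_1)\,p(x_4\mid x_3).$$

Thus $p_{134}$ and $p_{13}p_{34}/p_3$ have the same two-way marginals. A positive three-way table without three-factor interaction is determined by these marginals [10]. Given the first three statements, the fourth is therefore equivalent to the vanishing of that interaction in $p_{134}$.

Apply (R) to the first three triples with the margins $123,234,124,134,1234$. The remaining interaction is one of the resulting coordinates, so $\mathscr P(J)$ is smooth.

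Finally, the characterization does not carry over to Gaussian variables.

**Example 5.** The triples $(1,2,\{3,4\})$ and $(3,4,\{1,2,5\})$ have nested supports. They are incompatible and share the effect $\{1,2,3,4\}$. By Theorems 5 and 15, their closure is not the model of a chain graph.

Their regular Gaussian model is nevertheless smooth. Write the concentration matrix uniquely as $(K\oplus0)+ww^{\mathsf T}$, where $K$ is the concentration matrix of the first four variables and $w_5>0$. In these coordinates the model is given by $K_{12}=0$ and $K_{34}=-w_3w_4$.

## 6. Conclusions

For strictly positive discrete distributions, the side condition of the generalized rules in [1] has a geometric meaning. It decides smoothness for two statements with a common effect. Connectivity under it in the fast closure guarantees smoothness near independence for any set of statements. For recursive sets this connectivity is necessary and sufficient for smoothness everywhere, and it holds exactly for chain graph models.

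We have not characterized smoothness for arbitrary sets. Example 4 shows that a general criterion must account for identities, such as associativity of transition matrices, that the graphoid rules do not express. It would be interesting to determine all the families of supports for which a linked fast closure remains necessary.
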